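# APPROXIMATION IN VECTOR FRACTIONAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## A Sharp Square-Root Law for Nonnegative Concave-Convex Ratios

Consider $q\ge2$ continuous concave-convex ratios on a compact convex set. Suppose that their positive denominators differ from one another by a factor of at most $\kappa$, and put $\Lambda=\max\{1,\ln\kappa\}$. We show that, for fixed $q$, the nonnegative part of the front is attained up to relative error $\varepsilon$ on the convex hull of $O((\Lambda/\sqrt\varepsilon)^{q-1})$ feasible points. For ratios bounded by $1$ and absolute error $\varepsilon$, the number is $(K\min\{\sqrt{\Lambda/\varepsilon},1/\varepsilon\})^{q-1}$ with an absolute constant $K$, and as many dual inequalities give an outer approximation. All these bounds are sharp up to the constants, already for linear ratios. Thus the exponent $(q-1)/2$ known for concave programs survives, although the attainable set need not be convex. If one quadratic ratio may be negative, the exponent becomes $q-1$.

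### 1. PRIMAL AND DUAL APPROXIMATION OF RATIO FRONTS

Inequalities between vectors are understood componentwise, $\mathbf 1=(1,\dots,1)$, and sums over $k$ run from $1$ to $q$. Throughout, $q\ge2$, $\kappa\ge1$, $0<\varepsilon\le1$ and

$$\Lambda=\max\{1,\ln\kappa\},\qquad \rho=\min\{\sqrt{\Lambda/\varepsilon},\ 1/\varepsilon\}. \tag{1.1}$$

Put

$$B=\{p=(a,d)\in R^q\times R^q\mid 1\le d_k\le\kappa,\ 0\le a_k\le d_k\ \ \forall k\},$$

$$y(p)=(a_1/d_1,\dots,a_q/d_q).$$

The *attainable set* of $P\subset B$ is

$$A(P)=\{z\in R^q\mid z\le y(p)\text{ for some }p\in P\}.$$

In this section $C\subset B$ is nonempty, compact and convex. A point $p\in C$ is *weakly efficient* if no $p'\in C$ has $y(p')>y(p)$. For $p=(a,d)$ and $p'=(a',d')$ we write $y=y(p)$ and $y'=y(p')$.

We use the minimax theorem in the following form: for a continuous concave-convex function on a product of two nonempty compact convex sets, max min equals min max.

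**Lemma 1.1.** (Alternative.) Let $z\in R^q$.

(i) $z\notin A(C)$ if and only if some $u\in R^q_+\setminus\{0\}$ satisfies $\sum u_k(a_k-z_kd_k)<0$ on $C$.

(ii) No $p\in C$ has $y(p)>z$ if and only if some $u\in R^q_+\setminus\{0\}$ satisfies $\sum u_k(a_k-z_kd_k)\le0$ on $C$.

Proof. With $u$ ranging over the unit simplex,

$$\max_{p\in C}\min_k\,(a_k-z_kd_k)=\min_u\max_{p\in C}\sum u_k(a_k-z_kd_k).$$

Both conditions in (i) say that this number is negative. Both conditions in (ii) say that it is nonpositive. □

A weighted sum of ratios is in general not concave, and its maximizers may miss efficient points. We replace it by a symmetric game. For $w\in R^q_+\setminus\{0\}$ put $|w|=\sum w_k$ and

$$G_w(p,p')=\sum w_kd_kd'_k\,(e^{-\Lambda y'_k}-e^{-\Lambda y_k}),\qquad g_w(p)=\min_{p'\in C}G_w(p,p').$$

Consider the program

$$\text{find}\quad\max\{g_w(p)\mid p\in C\}. \tag{1.2}$$

**Theorem 1.1.** (Concave Scalarization Theorem.)

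(i) The function $g_w$ is continuous and concave, and the value of (1.2) is $0$.

(ii) Let $0\le\gamma\le1$, $p\in C$ and $g_w(p)\ge-\frac12\gamma^2e^{-5\Lambda}|w|$. Then, with $u_k=w_kd_ke^{-\Lambda y_k}$,

$$\sum u_k\big(a'_k-(y_k+\gamma)d'_k\big)\le0\qquad\forall (a',d')\in C. \tag{1.3}$$

(iii) A point of $C$ is weakly efficient if and only if it solves (1.2) for some $w$.

Proof. (i) The function $(a_k,d_k)\mapsto d_ke^{-\Lambda a_k/d_k}$ is the perspective of a convex function, hence convex. So $G_w$ is concave in $p$ and convex in $p'$, and $g_w$ is continuous and concave. Since $G_w(p',p)=-G_w(p,p')$, the minimax theorem shows that the value of (1.2) equals its own negative.

(ii) Fix $p'\in C$. For $0\le t\le1$ put $p(t)=p+t(p'-p)$ and $h(t)=G_w(p,p(t))$. Let $d(t)$ and $y(t)$ be the denominators and ratios of $p(t)$. Then

$$\dot y_k(t)=d_kd'_k(y'_k-y_k)/d_k(t)^2,$$

so that $|d_k(t)\dot y_k(t)|\le\kappa$. Both $d_k(t)$ and $d_k(t)y_k(t)$ are affine in $t$. Therefore $h(0)=0$ and

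$$\dot h(0)=-\Lambda\sum u_kd'_k(y'_k-y_k), \tag{1.4}$$

$$0\le\ddot h(t)=\Lambda^2\sum w_kd_k\,d_k(t)\,e^{-\Lambda y_k(t)}\dot y_k(t)^2\le\Lambda^2e^{3\Lambda}|w|.$$

Let $\gamma>0$ and suppose that $p'$ violates (1.3). Since $\sum u_kd'_k\ge e^{-\Lambda}|w|$, we get $\dot h(0)<-\Lambda\gamma e^{-\Lambda}|w|$. At $t=\gamma e^{-4\Lambda}/\Lambda$, Taylor's formula gives $h(t)<-\frac12\gamma^2e^{-5\Lambda}|w|$, contrary to the assumption. The case $\gamma=0$ follows by letting $\gamma\downarrow0$.

(iii) A solution of (1.2) is weakly efficient by (ii) with $\gamma=0$ and Lemma 1.1. Conversely, let $p$ be weakly efficient. Take $u$ from Lemma 1.1(ii) with $z=y$, and put $w_k=u_ke^{\Lambda y_k}/d_k$. For every $p'\in C$, formula (1.4) gives $\dot h(0)\ge0$. By convexity $h(1)\ge0$, so $g_w(p)=0$. □

We next choose finitely many weights, independently of $C$. Suppose that $\Lambda\varepsilon\le1$, so that $\rho=\sqrt{\Lambda/\varepsilon}$. Put

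$$J=\lceil5\Lambda\rceil,\qquad\tau=2^{-J}\le e^{-3\Lambda},\qquad\mu=\lceil6/\sqrt\varepsilon\,\rceil,\qquad\nu=\lceil1/\sqrt{\Lambda\varepsilon}\,\rceil,$$

$$\Gamma=\{\tau(i/\mu)^2\mid i=0,\dots,\mu\}\cup\{\tau2^{i/\nu}\mid i=1,2,\dots\}.$$

This grid is quadratic below $\tau$ and geometric above $\tau$, and it contains $1,2,4,\dots$. Further put

$$\Omega=\{\omega\in R^q_+\mid \max_k\omega_k\in\{1,2,4,\dots\},\ \ q\le|\omega|<2q\}.$$

Every nonzero vector of $R^q_+$ has a positive multiple in $\Omega$: make its largest coordinate equal to $1$, and then double the vector until the sum is at least $q$. Let $\omega^-$ and $\omega^+$ be obtained by rounding all coordinates of $\omega$ down, respectively up, to $\Gamma$. Define

$$W=\{\omega^-\mid\omega\in\Omega\}\cup\{\omega^+\mid\omega\in\Omega\}.$$

Rounding preserves the largest coordinate, so $0\notin W$.

**Lemma 1.2.** If $\Lambda\varepsilon\le1$, then $W$ has at most $16(160\rho)^{q-1}$ elements.

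Proof. The integer parts of the coordinates of $\omega\in\Omega$ have sum at most $2q-1$. They can therefore be chosen in at most $\binom{3q-1}{q}\le8^q$ ways. They determine one coordinate exactly, because a coordinate with the largest integer part is a power of $2$.

A coordinate with integer part $0$ is rounded to one of the $\mu+1+\nu J$ points of $\Gamma\cap[0,1]$. A coordinate with a given positive integer part lies in a known interval $[2^i,2^{i+1}]$, which contains $\nu+1$ points of $\Gamma$. Finally,

$$\mu+1+\nu J\le 8/\sqrt\varepsilon+12\sqrt{\Lambda/\varepsilon}\le20\rho .$$

Hence $W$ has at most $2\cdot8^q(20\rho)^{q-1}$ elements. □

The next lemma shows that rounding a weight causes only an error of second order. The denominators $d$ and $d'$ in it need not be close to each other.

**Lemma 1.3.** (Comparison Lemma.) Let $\Lambda\varepsilon\le1$ and $\omega\in\Omega$, and let $(w,w')$ be either $(\omega,\omega^-)$ or $(\omega^+,\omega)$. Let $d,d'\in[1,\kappa]^q$, $y\in[0,1]^q$ and $z\ge-\mathbf 1$. Put

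$$u_k=w_kd_ke^{-\Lambda y_k},\qquad u'_k=w'_kd'_ke^{-\Lambda z_k}.$$

Then

$$\sum u_kd'_k(y_k-z_k)+\sum u'_kd_k(z_k-y_k)\le\frac\varepsilon2\sum u_kd'_k . \tag{1.5}$$

Proof. Put $\Delta_k=y_k-z_k\le2$. The contribution of the index $k$ to the left side is

$$T_k=d_kd'_ke^{-\Lambda y_k}\,\Delta_k\,(w_k-w'_ke^{\Lambda\Delta_k}).$$

Since $0\le w'_k\le w_k$, we have $T_k\le0$ if $\Delta_k\le0$ or $w_k=0$. So let $\Delta_k>0$ and $w_k>0$. The numbers $w'_k,w_k$ lie in a closed interval between two consecutive points of $\Gamma$. There are two cases.

(a) The interval lies in $[\tau,\infty)$. Then $\eta=\ln(w_k/w'_k)\le1/\nu\le\sqrt{\Lambda\varepsilon}$. From $1-e^s\le-s$ we obtain

$$T_k=u_kd'_k\Delta_k(1-e^{\Lambda\Delta_k-\eta})\le u_kd'_k\Delta_k(\eta-\Lambda\Delta_k)\le\frac{\eta^2}{4\Lambda}u_kd'_k\le\frac\varepsilon4u_kd'_k .$$

(b) The interval lies in $[0,\tau]$. Put $\sigma=1-w'_k/w_k\in[0,1]$. Since $e^{\Lambda\Delta_k}\ge1+\Delta_k$ and $\Delta_k\le2$,

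$$\Delta_k\big(1-(1-\sigma)e^{\Lambda\Delta_k}\big)\le\sigma\Delta_k+\sigma\Delta_k^2-\Delta_k^2\le3\sigma\Delta_k-\Delta_k^2\le\tfrac94\sigma^2 .$$

Moreover $w_k\sigma^2\le4(\sqrt{w_k}-\sqrt{w'_k})^2\le4\tau/\mu^2$. Thus

$$T_k\le9\kappa^2\tau/\mu^2\le\frac\varepsilon4e^{-\Lambda}.$$

As $\sum u_kd'_k\ge e^{-\Lambda}|w|\ge qe^{-\Lambda}$, the indices of each of the two kinds contribute at most $\frac\varepsilon4\sum u_kd'_k$ in total. □

**Theorem 1.2.** (Sandwich Theorem.) There are at most $16(160\rho)^{q-1}$ points of $C$, and at most as many linear inequalities valid on $C$, with the following property. If $C^-$ is the convex hull of the points and $C^+$ is the subset of $B$ defined by the inequalities, then

$$A(C)-\varepsilon\mathbf 1\subset A(C^-),\qquad A(C^+)-\varepsilon\mathbf 1\subset A(C). \tag{1.6}$$

If $\Lambda\varepsilon\le1$, one may take for each $w\in W$ any point $p^w\in C$ with

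$$g_w(p^w)\ge-\tfrac18\varepsilon^2e^{-5\Lambda}|w|,$$

together with its inequality (1.3) for $\gamma=\varepsilon/2$.

Proof. First let $\Lambda\varepsilon\le1$. Write $d^w,y^w,u^w$ for the vectors belonging to $p^w$. The chosen inequalities are valid on $C$ by Theorem 1.1.

(i) *The first inclusion.* Suppose that $p\in C$ and $y-\varepsilon\mathbf 1\notin A(C^-)$. Lemma 1.1, applied to $C^-$, gives $u\in R^q_+\setminus\{0\}$ with

$$\sum u_kd^w_k(y_k-y^w_k)>\varepsilon\sum u_kd^w_k\qquad\forall w\in W. \tag{1.7}$$

Scale $u$ so that the vector with coordinates $\omega_k=u_ke^{\Lambda y_k}/d_k$ lies in $\Omega$. Apply Lemma 1.3 with

$$(w,w')=(\omega,\omega^-),\qquad d'=d^{w'},\qquad z=y^{w'}+\tfrac\varepsilon2\mathbf 1 .$$

Here $u'$ is a positive multiple of $u^{w'}$. The second sum in (1.5) is therefore nonnegative, because $p$ satisfies the inequality belonging to $w'$. It follows that

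$$\sum u_kd'_k(y_k-y_k^{w'})\le\varepsilon\sum u_kd'_k,$$

which contradicts (1.7).

(ii) *The second inclusion.* Suppose that $p'\in C^+$ and $z=y'-\varepsilon\mathbf 1\notin A(C)$. Lemma 1.1 gives $u'\in R^q_+\setminus\{0\}$ with

$$\sum u'_kd_k(z_k-y_k)>0\qquad\forall p\in C.$$

Scale $u'$ so that the vector with coordinates $\omega_k=u'_ke^{\Lambda z_k}/d'_k$ lies in $\Omega$. Lemma 1.3 with $(w,w')=(\omega^+,\omega)$, $d=d^w$ and $y=y^w$ yields

$$\sum u^w_kd'_k(y^w_k-y'_k+\varepsilon)<\frac\varepsilon2\sum u^w_kd'_k .$$

So $p'$ violates the inequality belonging to $w$, a contradiction. Lemma 1.2 gives the count.

Now let $\Lambda\varepsilon>1$, so that $\rho=1/\varepsilon$. Consider the vectors $b\in[0,1]^q$ whose coordinates are multiples of $\varepsilon$ and whose least coordinate is $0$. There are at most $q(1+1/\varepsilon)^{q-1}\le(4\rho)^{q-1}$ of them. Let $p^b$ attain

$$t_b=\max_{p\in C}\min_k\,(y_k-b_k),$$

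and take the inequality given by Lemma 1.1(ii) for $z=b+t_b\mathbf 1$.

Given $p\in C^+$, put $s=\min_ky_k$ and choose $b$ with $b+s\mathbf 1\le y\le b+(s+\varepsilon)\mathbf 1$. The inequality belonging to $b$ forces $y_k\le b_k+t_b$ for some $k$. Hence $s\le t_b$ and $y-\varepsilon\mathbf 1\le y(p^b)$. Since $C^-\subset C\subset C^+$, both inclusions follow. □

**Remark 1.** For $\Lambda\varepsilon\le1$ the programs (1.2) can be solved independently of one another. Each is needed only to $O(\Lambda+\ln(1/\varepsilon))$ digits of its value.

**Remark 2.** With $\Lambda$ treated as a free parameter, $G_w/\Lambda$ tends to the skew-symmetric form $\sum w_k(a_kd'_k-a'_kd_k)$ as $\Lambda\to0$. This form underlies the known description of weakly efficient points of linear fractional programs by monotone variational inequalities; see Yen and Phuong [13]. Discretizing a sum of a position and a normal vector, here $\ln w_k=\Lambda y_k+\ln(u_k/d_k)$, is the idea behind Dudley's construction [5] and Minty's parametrization [7]. The new step is Lemma 1.3, in which the two terms of each index share the factor $d_kd'_k$, so that the denominators never have to be discretized.

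### 2. INTRODUCTION TO THE APPROXIMATION OF VECTOR FRACTIONAL PROGRAMS

Let $S\subset R^n$ be nonempty, compact and convex. Let the functions $N_k$ be continuous and concave on $S$, and let the functions $D_k$ be continuous, convex and positive on $S$. Put $Q_k=N_k/D_k$ and $Q=(Q_1,\dots,Q_q)$. Following Tran Quoc Chien [1], we call

$$\text{maximize}\quad Q(x),\qquad x\in S, \tag{2.1}$$

a *Vector Concave Convex Fractional Program* (V. C. C. F. P.). When $S$ is a polytope, the program is *linear* (V. L. F. P.) if all $N_k,D_k$ are affine, and *quadratic* (V. Q. F. P.) if they have degree at most two. We say that it has *spread at most* $\kappa$ if

$$D_j(x)\le\kappa D_k(x)\qquad\forall x\in S,\ \forall j,k.$$

Spread $1$ means a common denominator. In that case the transformation of Charnes and Cooper [2] and Schaible [3] turns a program with nonnegative ratios into a concave one. Chien [1] observed that this method fails for different denominators, and he developed the $T_1$- and $T_2$-dualities in its place. For quadratic denominators his strong duality theorem covers the part of the front above the threshold $0$. Accordingly we put

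$$S_+=\{x\in S\mid N_k(x)\ge0\ \ \forall k\}.$$

This set is compact and convex.

Duality describes the front by infinitely many solutions. We ask how many are needed for a given accuracy, and hence how much the failure of the transformation costs. A finite set $X\subset S$ is an *absolute $\varepsilon$-generator* if

$$\forall x\in S_+\ \ \exists x'\in\operatorname{conv}X:\quad Q(x')\ge Q(x)-\varepsilon\mathbf 1 .$$

It is a *relative $\varepsilon$-generator* if the same holds with $Q(x')\ge(1-\varepsilon)Q(x)$.

For arbitrary objectives with a fixed range, a grid gives $O(\varepsilon^{-(q-1)})$ points; see Papadimitriou and Yannakakis [8]. Such grids underlie approximation schemes for functions of several ratios, for instance that of Mittal and Schulz [9]. For convex attainable sets, Compton et al. [10] removed the dependence on the range from the relative version of the grid bound.

For concave objectives, convex combinations reduce the exponent to $(q-1)/2$. This follows from the theorems of Dudley [5] and of Bronshtein and Ivanov [6]. See Rote [4] for sandwich algorithms in the plane, Diakonikolas and Yannakakis [11] for convex Pareto sets, and Naszódi, Nazarov and Ryabogin [12] for relative approximation of convex bodies.

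These theorems do not apply to the front of (2.1), whose attainable set need not be convex. One can apply them to the normalized set of all numerators and denominators. That set has dimension $2q-1$ in general, so the resulting exponent is again $q-1$. We know of no earlier worst-case bound with a smaller exponent for different denominators.

Let $M_{\rm rel}(q,\kappa,\varepsilon)$ be the least $M$ such that every V. C. C. F. P. with $q$ ratios and spread at most $\kappa$, in any number of variables, has a relative $\varepsilon$-generator with at most $M$ points. Define $M_{\rm abs}(q,\kappa,\varepsilon)$ in the same way for absolute generators and programs with $Q\le\mathbf 1$ on $S_+$.

**Theorem 2.1.** (Square-Root Law.) Let $q\ge2$, $\kappa\ge1$ and $0<\varepsilon\le\frac12$, and let $\Lambda,\rho$ be given by (1.1). Then

$$(\rho/1440)^{q-1}\le M_{\rm abs}(q,\kappa,\varepsilon)\le(2560\rho)^{q-1}, \tag{2.2}$$

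$$c_q(\Lambda/\sqrt\varepsilon)^{q-1}\le M_{\rm rel}(q,\kappa,\varepsilon)\le K_q(\Lambda/\sqrt\varepsilon)^{q-1}, \tag{2.3}$$

where $c_q,K_q>0$ depend only on $q$. Both lower bounds hold already for V. L. F. P. on a simplex with nonnegative ratios.

Thus different denominators do not change the exponent of $\varepsilon$. For absolute error and fixed $q$ they cost a factor of order $\Lambda^{(q-1)/2}$, until the grid bound is reached at $\ln\kappa=1/\varepsilon$. The bounds (2.3) do not involve the range of the numerators.

Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 shows that the threshold $0$ cannot be lowered. The Appendix treats the number of dual inequalities.

### 3. UPPER BOUNDS IN VECTOR CONCAVE CONVEX FRACTIONAL PROGRAMMING

Let (2.1) have spread at most $\kappa$. We may suppose that $S_+\ne\emptyset$.

**Lemma 3.1.** Suppose that $Q\le\mathbf 1$ on $S_+$. Let $\theta:R\to R$ be convex and strictly increasing, with $\theta(0)=0$ and $\theta(1)=1$, and let $0<\delta\le1$. Then there is a set $X\subset S_+$ of at most

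$$16\big(160\min\{\sqrt{\Lambda/\delta},1/\delta\}\big)^{q-1}$$

points such that for every $x\in S_+$ some $x'\in\operatorname{conv}X$ satisfies

$$Q_k(x')\ge\theta\big(\theta^{-1}(Q_k(x))-\delta\big)\qquad\forall k. \tag{3.1}$$

Proof. Call $(t,x)\in[0,\infty)\times S_+$ a *witness* of $p=(a,d)\in B$ if

$$d_k\theta(a_k/d_k)\le tN_k(x),\qquad tD_k(x)\le d_k\qquad\forall k .$$

Let $C_\theta$ be the set of points of $B$ that have a witness. It is compact, because $t\le\kappa/\min_SD_1$ for every witness. It has three further properties.

(a) If $(t,x)$ is a witness of $p$, then $\theta(y_k)\le Q_k(x)$ for all $k$. Indeed, $N_k(x)\ge0$ and $t/d_k\le1/D_k(x)$.

(b) For every $x\in S_+$ there is $p\in C_\theta$ with $\theta(y_k)=Q_k(x)$ for all $k$. Take

$$t=1/\min_jD_j(x),\qquad d_k=tD_k(x),\qquad a_k=d_k\theta^{-1}(Q_k(x)).$$

(c) Let the points $p^i$ have witnesses $(t_i,x^i)$. Then a convex combination $\sum_i\lambda_ip^i$ has the witness

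$$t=\sum_i\lambda_it_i,\qquad x=\sum_i\lambda_it_ix^i/t,$$

where any $x^i$ may serve as $x$ if $t=0$. This follows from the concavity of $N_k$ and the convexity of $D_k$ and of the perspective of $\theta$. In particular $C_\theta$ is convex.

Apply Theorem 1.2 to $C_\theta$ with accuracy $\delta$. Choose a witness $(t_i,x^i)$ for each point obtained, and let $X$ consist of the $x^i$. Given $x\in S_+$, property (b) and the first inclusion in (1.6) give $p'\in C^-_\theta$ with $y'_k\ge\theta^{-1}(Q_k(x))-\delta$. By (c), $p'$ has a witness $(t,x')$ with $x'\in\operatorname{conv}X$. Now (a) gives (3.1). □

**Theorem 3.1.** The upper bounds in (2.2) and (2.3) hold.

Proof. For (2.2), use Lemma 3.1 with $\theta(s)=s$ and $\delta=\varepsilon$, and note that $16\le16^{q-1}$.

For (2.3), let $v^k$ maximize $Q_k$ on $S_+$. Multiplying $N_k$ by a positive constant affects neither the spread nor relative errors. So we may assume that $Q_k(v^k)\in\{0,1\}$. Put

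$$\sigma=\frac1{q\kappa^2},\qquad H=\ln(1+1/\sigma),\qquad\theta(s)=\sigma(e^{Hs}-1),\qquad\delta=\frac\varepsilon{2H}.$$

Then $1\le H\le(2+\ln(1+q))\Lambda$. Take $X$ from Lemma 3.1. The set $X\cup\{v^1,\dots,v^q\}$ has at most

$$q+16\big(160\sqrt{2\Lambda H/\varepsilon}\,\big)^{q-1}\le K_q(\Lambda/\sqrt\varepsilon)^{q-1}$$

points. We show that it is a relative $\varepsilon$-generator.

Let $x\in S_+$. By (3.1), some $x'\in\operatorname{conv}X$ satisfies

$$Q_k(x')\ge e^{-\varepsilon/2}(Q_k(x)+\sigma)-\sigma\ge(1-\tfrac\varepsilon2)Q_k(x)-\tfrac\varepsilon2\sigma . \tag{3.2}$$

We remove the last term by mixing in the points $v^i$. Put

$$\beta=\frac\varepsilon{2q\kappa},\qquad t_0=\frac1{\min_jD_j(x')},\qquad t_i=\frac\beta{\min_jD_j(v^i)}\quad(i=1,\dots,q),$$

$$t=t_0+\dots+t_q,\qquad x''=(t_0x'+t_1v^1+\dots+t_qv^q)/t\in S_+ .$$

If $Q_k(v^k)=0$, then $Q_k(x)=0$ and nothing has to be proved for this $k$. Otherwise put $\alpha=t_0D_k(x')\in[1,\kappa]$. Concavity and convexity give

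$$tN_k(x'')\ge\alpha Q_k(x')+\beta,\qquad tD_k(x'')\le\alpha+q\beta\kappa .$$

Hence, by (3.2),

$$Q_k(x'')\ge\frac{Q_k(x')+\beta/\kappa}{1+q\beta\kappa}=\frac{Q_k(x')+\varepsilon\sigma/2}{1+\varepsilon/2}\ge(1-\varepsilon)Q_k(x).\qquad\square$$

**Corollary.** (Linear Sandwich.) Suppose that the spread is at most $\kappa$, that $S_+\neq\emptyset$ and that $Q\le\mathbf 1$ on $S_+$. Then $Q(S_+)-R^q_+$ lies between the attainable sets of two V. L. F. P. in $2q$ variables, and it is within $\varepsilon$ of each in the maximum norm. The inner polytope has at most $16(160\rho)^{q-1}$ vertices. The outer one is cut from $B$ by at most as many inequalities.

Proof. For $\theta(s)=s$, properties (a) and (b) give $A(C_\theta)=Q(S_+)-R^q_+$. Apply Theorem 1.2. □

**Remark 1.** One relative generator serves all nonnegatively weighted sums of the ratios. For each of them, the maximum on $\operatorname{conv}X$ is at least $1-\varepsilon$ times the maximum on $S_+$. The reduced problem is still nonconcave, and we make no claim about the time needed to solve it.

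**Remark 2.** A single dual solution in the sense of [1] excludes one translated orthant from the attainable set. Even for a flat front, the number of orthants needed is of order $\varepsilon^{-(q-1)}$. The saving in the Corollary comes from imposing the dual inequalities jointly on the numerators and denominators.

### 4. LOWER BOUNDS IN VECTOR LINEAR FRACTIONAL PROGRAMMING

For an integer $m\ge1$, group the points of $\{0,\frac1m,\dots,\frac{m-1}m\}^q$ by their coordinate sum. Let $Y_m$ be a largest group. There are at most $qm$ groups, so

$$\#Y_m\ge m^{q-1}/q. \tag{4.1}$$

Let $Z_m$ be a maximal subset of $Y_m$ in which distinct points $y,z$ satisfy $\sum|z_k-y_k|>q/m$. The number of integer vectors $j$ with $\sum|j_k|\le q$ is at most

$$2^q\Big(\sum_{i=-\infty}^{\infty}2^{-|i|}\Big)^q=6^q .$$

By maximality,

$$\#Z_m\ge m^{q-1}/(q6^q)\ge(m/72)^{q-1}. \tag{4.2}$$

**Lemma 4.1.** Let $\rho\ge10$, $m=\lfloor\rho/10\rfloor$ and $Z=Z_m$, so that $\#Z\ge(\rho/1440)^{q-1}$. For $z\in Z$ there are vectors

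$$v(z)\in[0,1-2\varepsilon]^q,\qquad d(z)\in[1,\kappa]^q,\qquad u(z)>0$$

such that, for $0\le\eta\le2\varepsilon$, the numbers

$$h_\eta(z,y)=\sum u_k(z)d_k(y)\big(v_k(z)-v_k(y)-\eta\big)$$

satisfy $h_\eta(z,z)=-\eta$, and $h_\eta(z,y)>2\varepsilon$ for all $y\in Z\setminus\{z\}$.

Proof. We shall have $\sum u_k(z)d_k(z)=1$, which gives $h_\eta(z,z)=-\eta$. For $y\ne z$ it suffices to treat $\eta=2\varepsilon$. Put $\Delta=z-y$. Then $\sum\Delta_k=0$ and $\sum|\Delta_k|>q/m$, and each nonzero $|\Delta_k|$ is at least $1/m$.

(i) *The case $\Lambda=1$.* Here $100\,\varepsilon m^2\le1$. Put

$$d_k(z)=1,\qquad v_k(z)=z_k-\frac{z_k^2}4,\qquad u_k(z)=\frac1{U(1-z_k/2)},$$

where $U=\sum(1-z_k/2)^{-1}\le2q$. Then $0\le v_k(z)\le\frac34\le1-2\varepsilon$ and $u_k(z)\ge1/(2q)$. Since $v_k(z)-v_k(y)=(1-z_k/2)\Delta_k+\Delta_k^2/4$,

$$h_{2\varepsilon}(z,y)=\frac14\sum u_k(z)\Delta_k^2-2\varepsilon>\frac1{8m^2}-2\varepsilon>2\varepsilon .$$

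(ii) *The case $\Lambda=\ln\kappa>1$.* Put $L=\min\{\Lambda,m\}$ and

$$v(z)=z,\qquad d_k(z)=e^{L(1-z_k)},\qquad u_k(z)=\frac1{qd_k(z)} .$$

From $m\le\rho/10$ we get $1/m\ge10\varepsilon$ and $L/m^2\ge10\varepsilon$. In particular $v_k(z)\le1-2\varepsilon$. Since $\sum\Delta_k=0$,

$$h_{2\varepsilon}(z,y)=\frac1q\sum(e^{L\Delta_k}-1)(\Delta_k-2\varepsilon)-2\varepsilon .$$

If $\Delta_k\ne0$, the two factors of the $k$-th term have the same sign, and

$$|e^{L\Delta_k}-1|\ge1-e^{-L/m}\ge\frac L{2m},\qquad|\Delta_k-2\varepsilon|\ge\frac45|\Delta_k| .$$

Hence $h_{2\varepsilon}(z,y)>\frac25L/m^2-2\varepsilon\ge2\varepsilon$. □

**Theorem 4.1.** The lower bounds in (2.2) and (2.3) hold for V. L. F. P. on a simplex with ratios in $[0,1]$.

Proof. (i) *Absolute error.* For $\rho<10$ the bound is less than $1$ and is trivial. Otherwise let $S$ be the simplex of probability vectors $x=(x_y)_{y\in Z}$, and put

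$$N_k(x)=\sum_{y\in Z}x_yv_k(y)d_k(y),\qquad D_k(x)=\sum_{y\in Z}x_yd_k(y).$$

The spread is at most $\kappa$, and the vertex $z$ has the value $v(z)$.

Let $X$ be an absolute $\varepsilon$-generator, and let $z\in Z$. Some $x'\in\operatorname{conv}X$ has $Q(x')\ge v(z)-\varepsilon\mathbf 1$. Then

$$0\ge\sum u_k(z)\big((v_k(z)-\varepsilon)D_k(x')-N_k(x')\big)=\sum_{y\in Z}x'_yh_\varepsilon(z,y)\ge-\varepsilon x'_z+2\varepsilon(1-x'_z). \tag{4.3}$$

So $x'_z\ge\frac23$, and some point of $X$ has its $z$-coordinate greater than $\frac12$. A probability vector has at most one such coordinate. Hence $\#X\ge\#Z$.

(ii) *Relative error.* If $\Lambda=1$, the program of (i) suffices. Indeed, $\rho=1/\sqrt\varepsilon$, and for ratios in $[0,1]$ every relative generator is an absolute one.

Let $\Lambda=\ln\kappa>1$ and $m=\lfloor\Lambda/(3\sqrt{q\varepsilon})\rfloor$. If $m=0$, the bound is trivial for a suitable $c_q$. Otherwise let $S$ be the simplex of probability vectors on $Y_m$, and put

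$$N_k(x)=1,\qquad D_k(x)=\sum_{y\in Y_m}x_ye^{\Lambda y_k}\in[1,\kappa].$$

Suppose that $Q(x')$ is at least $1-\varepsilon$ times the value of the vertex $z$. Then

$$\sum_{y\in Y_m}x'_y\sum_k\big(e^{\Lambda(y_k-z_k)}-1\big)\le\frac{q\varepsilon}{1-\varepsilon}\le2q\varepsilon .$$

For $y\ne z$, the numbers $s_k=\Lambda(y_k-z_k)$ have sum $0$, and one of them is at least $\Lambda/m$. The inner sum therefore equals

$$\sum(e^{s_k}-1-s_k)\ge\Lambda^2/(2m^2)\ge\tfrac92q\varepsilon .$$

Hence $x'_z\ge\frac59$. As in (i), every relative generator has at least $\#Y_m$ points. Now use (4.1) and $m\ge\Lambda/(6\sqrt{q\varepsilon})$. □

Theorems 3.1 and 4.1 together prove Theorem 2.1.

**Remark.** The lower bound for absolute error does not depend on representing a front by a convex hull. For $\rho\ge10$, restrict the program of (i) to the $2^{\#Z}-1$ nonempty faces of its simplex. By (4.3), a face that omits $z$ cannot attain $v(z)-\varepsilon\mathbf 1$. So the attainable sets are pairwise at Hausdorff distance at least $\varepsilon$ in the maximum norm. Every fixed-length encoding of these sets with error less than $\varepsilon/2$ therefore needs at least $\#Z-1$ bits.

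### 5. VECTOR QUADRATIC FRACTIONAL PROGRAMMING BELOW THE THRESHOLD

If $D_k$ is affine, adding a multiple of $D_k$ to $N_k$ preserves concavity and shifts $Q_k$ by a constant. For absolute error the sign of such a ratio is therefore immaterial. For a quadratic denominator, the threshold $0$ of the $T_2$-duality in [1] is also the exact limit of the square-root law.

**Theorem 5.1.** (Sharpness of the Threshold.) Let $0<r\le1$, and suppose that $m=\lfloor r/(20q\varepsilon)\rfloor\ge1$. There is a V. Q. F. P. on a simplex, with spread at most $2$, such that

(i) $Q_1,\dots,Q_{q-1}$ are affine with values in $(0,1]$;

(ii) $Q_q$ has an affine numerator, a convex quadratic denominator and values in $[-r,0)$;

(iii) if $X\subset S$, and for every $x\in S$ some $x'\in\operatorname{conv}X$ has $Q(x')\ge Q(x)-\varepsilon\mathbf 1$, then $\#X\ge m^{q-1}/q$.

Proof. Let $S$ be the simplex of probability vectors on $Y_m$. Put $\bar y(x)=\sum_yx_y\,y$ and $\|x\|^2=\sum_yx_y^2$. For $k<q$ let

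$$N_k(x)=\frac r4(1+\bar y_k(x)),\qquad D_k(x)=1,$$

and let

$$N_q(x)=\frac r2(\bar y_q(x)-2),\qquad D_q(x)=1+\|x\|^2 .$$

The bound on the spread and properties (i) and (ii) are clear. Moreover,

$$Q_q(x)-\frac r4(\bar y_q(x)-2)=-\frac r4(2-\bar y_q(x))\frac{1-\|x\|^2}{1+\|x\|^2}\le-\frac r8(1-\|x\|^2),$$

and both sides vanish at the vertices.

Put $\delta=4\varepsilon/r\le1/(5qm)$. Suppose that $Q(x')$ is at least the value of the vertex $z$ minus $\varepsilon\mathbf 1$. Then

$$\bar y_k(x')\ge z_k-\delta\quad(k<q),\qquad\bar y_q(x')-\tfrac12(1-\|x'\|^2)\ge z_q-\delta .$$

The vectors $\bar y(x')$ and $z$ have the same coordinate sum. Adding the inequalities therefore gives $\|x'\|^2\ge1-2q\delta$. So some $y\in Y_m$ has

$$x'_y\ge1-2q\delta>\tfrac12 .$$

For this $y$ and every $k$,

$$y_k\ge\bar y_k(x')-2q\delta\ge z_k-(2q+1)\delta>z_k-1/m .$$

Thus $y\ge z$, and the equal coordinate sums force $y=z$. Hence for every $z\in Y_m$ some point of $X$ has its $z$-coordinate greater than $\frac12$. Now (4.1) gives (iii). □

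### 6. APPENDIX: THE NUMBER OF DUAL INEQUALITIES

We finally show that the number of inequalities in Theorem 1.2 is also optimal, up to the absolute constant in the base.

**Theorem 6.1.** (Dual Lower Bound.) Let $\rho\ge10$. There is a nonempty polytope $C\subset B$ with the following property. If $C^+$ is cut from $B$ by $s$ linear inequalities valid on $C$, and $A(C^+)-\varepsilon\mathbf 1\subset A(C)$, then $s\ge(\rho/1440)^{q-1}$.

Proof. With the vectors of Lemma 4.1 put

$$C=\Big\{(a,d)\in B\ \Big|\ \sum u_k(z)\big(a_k-v_k(z)d_k\big)\le0\quad\forall z\in Z\Big\}.$$

This polytope contains $(0,\mathbf 1)$. For $y\in Z$ let $\hat p(y)\in B$ be the point with denominators $d(y)$ and ratios $v(y)+2\varepsilon\mathbf 1$.

The defining inequality with $z=y$ shows that $v(y)+\varepsilon\mathbf 1\notin A(C)$. So $\hat p(y)\notin C^+$, and $\hat p(y)$ violates one of the $s$ inequalities.

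Let $y\ne y'$. At the midpoint of $\hat p(y)$ and $\hat p(y')$, the left side of the defining inequality with index $z$ equals

$$-\tfrac12\big(h_{2\varepsilon}(z,y)+h_{2\varepsilon}(z,y')\big),$$

which is negative by Lemma 4.1. So the midpoint lies in $C$, and no inequality valid on $C$ is violated by both points. Hence $s\ge\#Z$. □
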